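# The Forgetful Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who can check any model against the whole past can learn to forecast correctly while holding only two models at a time. This paper asks how many she must hold when she cannot, and the process need not be stationary. The agent draws from a fixed search distribution on a list of $N$ models, one of which is correct. She sees a model's forecasts only while she holds it, and is not told when a draw returns a model she has met before. I show that convergence to the correct forecasts can be guaranteed, almost surely or in probability, if and only if she can hold $N$ models at once. With room for two, no positive probability of convergence can be guaranteed over all finite lists, although her shortfall in logarithmic score can almost surely be made to grow as slowly as desired.

## 1 INTRODUCTION

A Bayesian who gives positive weight to the correct model comes to share its forecasts, however irregular the process may be (Blackwell and Dubins, 1962). So does an agent who uses only the most probable model (Poland and Hutter, 2005). Laskey (1992) showed that on a finite model space it is enough to hold a current model and one alternate, and to keep whichever is more probable. But her search and revision procedure, SR, must look up how each new alternate would have forecast the entire past.

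Laskey therefore proposed a forgetful procedure, SRF, which compares the two models only over a trial period. She analyzed it for exchangeable data, arguing informally that forgetting calls for some assumption of stationarity. She also suggested that gradually lengthening the trials should give convergence in probability. This leaves a basic question. If stationarity is dropped, can a cleverer procedure, or room for a few more models, replace the missing track records?

Other work on bounded learners restricts different resources. Cover (1969) limits the number of memory states and assumes independent, identically distributed data. Saad and Blanchard (2022) obtain constant regret for bounded exp-concave losses while consulting very few experts per period, but keep statistics on every expert. Peng and Zhang (2022) and Peng and Rubinstein (2023) keep only a small pool of experts, and Braverman et al. (2026) combine small memory with two queries per period. These algorithms handle arbitrary losses, but their regret bounds grow at least as the square root of the horizon and do not imply convergence. The closest information structure is the hidden bandit of Feige, Koren and Tennenholtz (2014), in which a player holds one unidentified arm and can only stay or switch. There too the subject is regret over a finite horizon.

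In this paper I determine exactly how many models a forgetful agent must hold when her search returns unlabeled draws from a fixed distribution on $N$ models. She needs room for all $N$, even if her computation and her memory of what she has seen are unlimited. Room for $N$ is also enough, although she may be unable to tell whether she is holding duplicates. With two models the failure is severe: for every strategy there are finite problems on which the probability of convergence is arbitrarily small. Yet for every single problem, a suitable schedule of lengthening trials converges with probability 1.

## 2 FORECASTING WITHOUT TRACK RECORDS

The agent forecasts binary outcomes $X_1,X_2,\ldots$. A *model* $\omega$ gives a probability $p_t(\omega)\in(0,1)$ that $X_t=1$, as an arbitrary function of $t$ and the earlier outcomes. A *problem* consists of a finite list $\Omega$ of models, with repetitions allowed, a positive search distribution $\mu$ on $\Omega$, and a correct model $\omega^*\in\Omega$ which generates the outcomes. Write $p_t^*=p_t(\omega^*)$.

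An agent with $m$ *slots* proceeds as follows in period $t$. She chooses which slots to refill, filling all of them when $t=1$. Each chosen slot receives an independent draw from $\mu$. She reads the period $t$ forecasts of the $m$ models she holds, announces her own forecast $p_t\in(0,1)$, and observes $X_t$.

Her *view* consists of a private random seed, the outcomes, and the forecasts she has read. Her decisions may be arbitrary measurable functions of her view. One may think of her as retaining at most $m$ advisors from an agency which supplies neither names nor references. Neither the advisors nor the outcomes react to her choices.

I measure disagreement by the squared Hellinger distance

$$h(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}. \tag{1}$$

The agent *converges* if $p_t-p_t^*\to0$. She *merges* if $\sum_t h(p_t,p_t^*)<\infty$. Merging implies convergence, because $(p-q)^2\le 2h(p,q)$. She *errs* in period $t$ if $|p_t-p_t^*|\ge 1/4$. Her shortfall in logarithmic score is

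$$\Delta_t=\sum_{s\le t}\left[X_s\ln\frac{p_s^*}{p_s}+(1-X_s)\ln\frac{1-p_s^*}{1-p_s}\right]. \tag{2}$$

## 3 HOW MANY MODELS MUST BE HELD

All proofs are in the Appendix.

### 3.1 TWO SLOTS AND A SCHEDULE

Consider first a variant of SRF. Fix a schedule $0=T_0<T_1<\cdots$, and let trial $n$ consist of the periods in $(T_{n-1},T_n]$. The agent forecasts with her current model and draws a new alternate for each trial. At the end of trial $n$ she adopts the alternate if its likelihood ratio against the current model, computed from the start of the trial, has at some point reached $n^2$.

*Theorem 1:* In every problem, with probability 1 there is a finite constant $\kappa$ such that $\Delta_t\le\kappa+2n\ln n$ throughout trial $n$, for all $n$. Hence, for any nondecreasing unbounded function $g$, there is one schedule under which, in every problem, almost surely $\Delta_t\le g(t)$ for all large $t$.

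*Corollary 2:* For any probability distribution over problems, and in particular for any single problem, there is a schedule under which this agent merges with probability 1.

Thus lengthening the trials works without stationarity, provided the schedule suits the problem. It must be slow enough for every seriously wrong model to expose itself within one trial. The remaining question is whether the agent can discover a suitable pace for herself.

### 3.2 AS MANY SLOTS AS MODELS

Suppose the agent has $N$ slots and there are at most $N$ models. She cannot simply collect them all. Two slots which have agreed for a million periods may hold the same model, or two models which will disagree tomorrow. If she keeps both she may never draw $\omega^*$, and if she discards one she may be discarding $\omega^*$.

The following procedure, called SRC (search and revise with clocks), takes its pace from the disagreements it observes. It runs in *reigns*. A reign starts with a freshly drawn current model $c$, no *challengers*, and $N-1$ clocks which have not yet ticked. Each period has four steps.

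1. Draw a *scout* $y_t$ into a spare slot, announce $p_t(c)$, and observe $X_t$.
2. Update all running tests. If one has reached its threshold, end the reign.
3. Draw $\xi_t$ uniformly from $(0,1)$, and say that $\omega$ *signals* if $\xi_t<h(p_t(\omega),p_t(c))$. Discard each challenger which signals, and stop its tests. Admit the scout as a challenger if it signals, and discard it otherwise.
4. For each $j$, clock $j$ ticks if at least $j$ of the present challengers were admitted after its last tick (or, for the first tick, during this reign). At its $n$th tick, start a *test* of each of those challengers. The test follows the challenger's likelihood ratio against $c$ from the next period on, and its threshold is $4N^2n^2$.

If there are ever $N-1$ challengers, the agent stops searching for good. From then on she uses the Bayesian mixture of the $N$ models she holds, starting from equal weights.

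A challenger is admitted only when it signals and the retained models do not, so challengers are never duplicates. Grouping models by their most recent signal is an idea related to the latest appearance records of automata theory (Gurevich and Harrington, 1982). Redrawing at random after a rejection follows Foster and Young (2003).

*Theorem 3:* Let $N\ge2$. SRC uses $N$ slots and merges with probability 1 in every problem with at most $N$ models. It needs no knowledge of $\mu$.

The proof finds a clock which, however rarely $\omega^*$ disagrees with $c$, tests $\omega^*$ with probability at least $\mu(\omega^*)$ at each sufficiently late tick. The agent need not know which clock this is.

### 3.3 FEWER SLOTS THAN MODELS

Not one slot can be spared.

*Theorem 4:* Let $1\le m<N$, and fix a positive search distribution on $N$ indices. For every agent with $m$ slots there is a problem with this search distribution in which

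$$\limsup_{t\to\infty}P\left(|p_t-p_t^*|\ge\tfrac14\right)>0. \tag{3}$$

Each model in this problem is a fixed sequence of numbers from $\{1/4,1/2,3/4\}$, so the outcomes are independent.

*Corollary 5:* Fix $N\ge2$ and a positive search distribution on $N$ indices. The following are equivalent:

- $m\ge N$.
- Some agent with $m$ slots merges almost surely in every such problem.
- Some agent with $m$ slots has $p_t-p_t^*\to0$ in probability in every such problem.

An agent might be content to converge with probability $0.99$, which Theorem 4 does not exclude. With two slots, even a much weaker guarantee is impossible.

*Theorem 6:* For each $\delta\in(0,1)$ there is a search distribution on $\lfloor2/\delta\rfloor+4$ indices with the following property. For every agent with two slots, there is a problem with this search distribution in which she errs infinitely often with probability at least $1-\delta$.

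Both negative results rest on one dilemma. Suppose a model departs from the others once and then agrees with them for a long time. An agent who is willing to wait indefinitely for its next departure can have her slots filled with models which will never depart again. An agent who is not willing will discard a correct model whose departures are rare enough. The proofs show that changing her patience in the light of experience does not help, because a wrong model can supply the same experience beforehand.

By Corollary 2, no single distribution over problems defeats all agents with two or more slots. The bad problem must be built for the agent at hand.

## 4 SCOPE OF THE RESULTS

For the agents considered here, the results confirm Laskey's view that forgetting requires a further assumption. They also show that the assumption need not be stationarity, since any prior distribution over problems will do.

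The negative results depend on the search being fixed and unlabeled. They cover SRF with equal prior weights, a fixed search distribution and any schedule of trials. They do not cover an agent who can steer her search, as Laskey also allowed, or one who can recognize returning models and keep an account for each. I have also assumed that a model's forecast does not depend on when it was drawn.

Theorem 4 gives no numerical bound on the probability of failure. I do not know whether the analogue of Theorem 6 holds for each fixed $m\ge3$.

## A APPENDIX: PROOFS

I use three standard facts (see Shiryaev, 1996, Chapter VII).

(F1) A nonnegative martingale starting at 1 converges almost surely, and ever reaches $\Lambda$ with probability at most $1/\Lambda$.

(F2) If $Z_n\in[0,1]$ is adapted to $(\mathcal F_n)$, then almost surely $\sum Z_n$ and $\sum E(Z_n\mid\mathcal F_{n-1})$ converge or diverge together.

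(F3) Let $L_t$ be the likelihood ratio of forecasts $q_s$ against $\omega^*$, and let $\Pi_t=\prod_{s\le t}(1-h(q_s,p_s^*))$. Then $L_t$ and $\sqrt{L_t}/\Pi_t$ are martingales. Consequently $\sum_s h(q_s,p_s^*)<\infty$ almost surely on $\{\lim L_t>0\}$. The same holds when the products start at a stopping time.

### A.1 THE POSITIVE RESULTS

*Proof of Theorem 1:* Let $B_n$ be the event that the likelihood ratio of $\omega^*$ against the current model reaches $n^2$ during trial $n$. The $n$th alternate is independent of all outcomes and earlier draws, and these determine $B_n$. By (F2), if $B_n$ occurs infinitely often then $\omega^*$ is adopted infinitely often.

By (F1), the probability that $\omega^*$ is current in trial $n$ and is replaced is at most $n^{-2}$. This therefore happens only finitely often. So if $B_n$ occurred infinitely often, $\omega^*$ would eventually always be current, which rules out $B_n$ for large $n$. Hence $B_n$ occurs finitely often. Every later trial $n$, and every initial part of it, adds less than $2\ln n$ to (2).

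For the last assertion, choose the schedule so that $g(T_{n-1})\ge n^2$ for $n\ge2$. ∎

*Proof of Corollary 2:* Let $L_t(\omega)$ be the likelihood ratio of $\omega$ against $\omega^*$, and call $\omega$ refuted if $L_t(\omega)\to0$. Each problem has finitely many models. Given $T_{n-1}$, we can therefore choose $T_n$ so that, with probability at least $1-2^{-n}$ over problem and outcomes, every refuted model satisfies $L_{T_n}(\omega)/L_{T_{n-1}}(\omega)\le n^{-2}$.

Almost surely, for all large $n$, a refuted current model would then imply $B_n$. So the agent eventually uses only unrefuted models. There are finitely many of these, and each has a finite Hellinger sum by (F3). ∎

*Proof of Theorem 3:* The current model never signals, so it and the challengers are all distinct. While there are at most $N-2$ challengers, a slot is available for the scout. If there are $N-1$, the agent holds $\omega^*$. Her mixture then has likelihood ratio at least $1/N$ against $\omega^*$, and she merges by (F3).

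To analyze a reign, imagine it continued forever, with both stopping rules ignored and an extra slot for the scout if needed. Steps 1 and 2 show that if $\omega^*$ signals infinitely often, then almost surely some test reaches its threshold.

**Step 1: Some clock tests $\omega^*$ often.** Let $D_{j,n}$ indicate that clock $j$ has an $n$th tick and starts a test of $\omega^*$ at it. I claim that, almost surely on the event that $\omega^*$ signals infinitely often,

$$\sum_n D_{j,n}/n=\infty\quad\text{for some }j. \tag{A-1}$$

Condition on the start of the reign, on $c$, on all outcomes and on all the $\xi_t$. The signals are then fixed, and the scouts remain independent draws from $\mu$. Let $\ell_t(\omega)$ be the last period of the reign, up to $t$, in which $\omega$ signaled. The scout $y_s$ is a challenger at the end of period $t$ exactly when $\ell_t(y_s)=s$.

Let $I$ be the set of models which signal infinitely often, and suppose $\omega^*\in I$. Let $J$ be the limit superior of the number of values taken by $\ell_t$ on $I$, so that $1\le J\le N-1$. Choose $t^\circ$ so that every member of $I$ has signaled by then, only members of $I$ signal afterwards, and the number of values never again exceeds $J$.

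There are infinitely many periods $t$ with exactly $J$ values and with disjoint intervals $[\min_I\ell_t,\,t]$. In each of these, independently and with probability at least $(\min\mu)^J$, the scouts of all $J$ periods concerned are still challengers at $t$. This forces clock $J$ to tick within the interval. So clock $J$ ticks infinitely often.

Let $\tau>t^\circ$ be one of its ticks, condition on the scouts up to $\tau$, and let $\tau'$ be the next tick. Then $\tau'$ is the first $t$ at which

$$\#\{s\in(\tau,t]:\ell_t(y_s)=s\}=J. \tag{A-2}$$

Each $s$ counted here is a value of $\ell_t$ on $I$. So at $t=\tau'$ every such value is counted, including $\ell_t(\omega^*)$.

Fix a possible value $t$ of $\tau'$. Put $s=\ell_t(\omega^*)$ and $\Gamma=\{\omega:\ell_t(\omega)=s\}$, and fix all scouts in $(\tau,t]$ except $y_s$. The event $\tau'=t$ requires $y_s\in\Gamma$. All members of $\Gamma$ give the same counts in (A-2) at all times up to $t$. Given $\tau'=t$, therefore, $y_s=\omega^*$ with probability $\mu(\omega^*)/\mu(\Gamma)\ge\mu(\omega^*)$. Now (F2) gives (A-1) with $j=J$.

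**Step 2: One of these tests succeeds.** Consider a test of $\omega^*$ with threshold $\Lambda=4N^2n^2$, now conditioning only on the past at its start. Call it lost if $\omega^*$ is discarded before the threshold is reached.

Define $L_t$ and $\Pi_t$ as in (F3) for the forecasts of $c$, from the start of the test. With probability at least $1/2$ we have $\sqrt{L_t}/\Pi_t<2$ for all $t$. On that event $\Pi_t\ge1/(2\sqrt\Lambda)$ for as long as the threshold has not been reached. Given the outcomes, $\Pi_t$ is the probability that $\omega^*$ has not signaled since the test began. Hence the test is not lost with probability at least $1/(4\sqrt\Lambda)=1/(8Nn)$.

A clock tests a challenger at most once per admission, so its successive tests of $\omega^*$ do not overlap. Apply (F2) to them, for each clock separately. By (A-1), some test is not lost. Since $\omega^*$ signals infinitely often, that test reaches its threshold.

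**Step 3: The last reign.** If $c=\omega^*$, then by (F1) the probability that any test reaches its threshold is at most

$$(N-1)^2\sum_n\frac1{4N^2n^2}<\frac12 .$$

Each reign is thus the last with conditional probability at least $\mu(\omega^*)/2$, and there is almost surely a last reign. If the search stops during it, the agent merges as shown above. Otherwise, by Steps 1 and 2, $\omega^*$ signals only finitely often in it. Then $\sum_t h(p_t^*,p_t(c))<\infty$ by (F2). ∎

### A.2 THE NEGATIVE RESULTS

Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs. In each period a model either is *silent* and forecasts $1/2$, or *speaks* and forecasts $1/2+\sigma_t/4$. A *script* says which models speak when, and juxtaposition denotes concatenation of scripts. Probabilities include the signs until the end of each proof. Fixing the signs then turns an infinite script into a problem.

A *run* consists of the seed, draws, signs and outcomes. Given the seed, the probability of a finite run is a product with one factor for each draw, sign and outcome. This has two consequences.

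*Exchange.* Replace a draw of $\omega$ by a draw of a model $\omega'$ which makes the same forecasts for as long as it is held. The view is unchanged, and the probability is multiplied by $\mu(\omega')/\mu(\omega)$.

*Blindness.* In a period in which no slot holds a speaker, the sign is unseen and the outcome is a fair coin. The view therefore evolves as it would if all models were silent. If $\omega^*$ speaks in such a period, the agent errs with conditional probability at least $1/2$.

Both proofs contain an exhaustion step, which is a probabilistic form of the locking sequence argument of Blum and Blum (1975).

*Proof of Theorem 4:* Choose an index $a$ for the correct model, and let $D$ be the set of the other indices. For a set $R$ and finite scripts $w,v$, let $\mathrm{Kept}(R;w,v)$ be the following event under $wv$: each member of $R$ is held in the last period of $w$, in a slot which is not refilled during $v$.

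Say that $w$ *traps* $R\subseteq D$ if $\inf_vP(\mathrm{Kept}(R;w,v))>0$, where $v$ ranges over the finite scripts in which only members of $D\setminus R$ speak. The empty set is trapped. Fix a largest set $R$ which can be trapped, and a script $w$ which traps it.

If $R=D$, then $m=N-1$. Let $a$ alone speak in every period after $w$. By blindness, with probability bounded away from zero the slots still hold exactly $D$ in any given period. So the probability of erring is bounded away from zero, and we may pass to the last paragraph of the proof.

Otherwise fix $b\in D\setminus R$. Call a finite script *null* if only members of $D\setminus R$ speak in it, and *quiet* if in addition $b$ is silent. For $u=wv$ write $G(u)=\mathrm{Kept}(R;w,v)$, and put

$$\gamma(u)=\inf_{v'\text{ null}}P(G(uv')).$$

Then $\gamma(w)>0$.

**Flushing.** For any extension $u$ of $w$ and any $\eta>0$, there is a quiet $v$ such that

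$$P\big(G(uv),\text{ and some slot holding $a$ or $b$ at the end of $u$ is not refilled during }v\big)\le\eta. \tag{A-3}$$

For slots holding $b$, this holds because $u$ does not trap $R\cup\{b\}$. For slots holding $a$, let $\bar u$ be $u$ with the roles of $a$ and $b$ interchanged. Interchanging them also in all draws made during $u$ preserves the view under every quiet continuation. It changes probabilities by a factor bounded independently of the continuation. Thus $P(\mathrm{Kept}(R\cup\{a\};u,v))$ is at most a constant times $P(\mathrm{Kept}(R\cup\{b\};\bar u,v))$, which can be made arbitrarily small. Treating first $b$ and then $a$, and concatenating the two scripts, proves (A-3).

**Adding one speech by $a$.** Given $u$ and $\eta$, form

$$u'=u\,v_1v_2\,[a]\,v_3 .$$

Here $v_1$ is null with $P(G(uv_1))\le\gamma(u)+\eta$. The symbol $[a]$ denotes one period, say period $t$, in which $a$ alone speaks. Each of $v_2$ and $v_3$ satisfies (A-3) for the script preceding it. The choice of $v_1$ ensures that

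$$P\big(G(uv_1)\setminus G(uv_1v)\big)\le\eta\quad\text{for every null }v. \tag{A-4}$$

Let $F$ be the event that $R$ is kept through period $t$, and that every slot holding $a$ or $b$ in period $t$ was filled after $uv_1$. Refilling precedes the reading of forecasts, so $P(F)\ge\gamma(u)-\eta$.

On $F$, exchange applies to these slots up to the moment the period $t$ forecasts are read. Given everything else up to that moment, each of them holds $b$ independently with probability $\theta=\mu(b)/(\mu(a)+\mu(b))$. Hence

$$P(\text{the agent errs in period }t)\ge\tfrac12\theta^m(\gamma(u)-\eta). \tag{A-5}$$

Now let $v$ be null. Map each run in $F$ under $u'v$ to a run under $uv_1v_2[b]v_3v$, by interchanging $a$ and $b$ in the draws held in period $t$. The map is injective. The probability of a run is at most

$$\kappa=\tfrac32\max\{\mu(a)/\mu(b),\,\mu(b)/\mu(a)\}^m$$

times that of its image, where the factor $3/2$ accounts for $X_t$.

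The two views agree through $v_3$. They continue to agree if all the interchanged draws have been discarded by then. Apart from the event in (A-3) for $v_3$, a run which fails to keep $R$ is therefore mapped to a run which fails to keep $R$. Since $v_2[b]v_3v$ is null, (A-4) gives $P(F\setminus G(u'v))\le(1+\kappa)\eta$. Thus

$$\gamma(u')\ge\gamma(u)-(2+\kappa)\eta .$$

Repeat this construction from $w$, with tolerances satisfying $(2+\kappa)\sum_i\eta_i\le\gamma(w)/2$. By (A-5), under the resulting infinite script the agent errs with probability at least $\theta^m\gamma(w)/4$ in infinitely many periods.

In both cases, the reverse Fatou lemma shows that $\limsup_tP(\text{she errs in period }t\mid\sigma)$ has positive expectation. Some sequence of signs therefore gives (3). ∎

Corollary 5 follows at once from Theorems 3 and 4.

*Proof of Theorem 6:* Put $n=\lfloor2/\delta\rfloor+2$ and $\rho=\delta/14$. The models are $z,b,a_1,\ldots,a_n$, and the correct one is $a_n$. With $A_j=\{a_j,\ldots,a_n\}$, define $\mu$ by

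$$\mu(A_j)=\rho^j,\qquad\mu(z)=\mu(b)=(1-\rho)/2 .$$

The model $z$ is always silent. In this proof a *null* script is one of fixed finite length in which only $b$ speaks. Whether $b$ speaks may depend on the signs and outcomes of earlier periods of that same null script. Concatenations of null scripts are null.

The construction has phases $j=1,\ldots,n-1$. In phase $j$, write $A=A_j$ and $\lambda=\mu(A)/\mu(b)$, so that $\lambda\le2.2\rho<1$. The phase starts from a finite script of length $t_0$ and an event $E$, determined by the run so far, with these properties:

- On $E$, no slot holds a member of $A$ in period $t_0$, and a designated slot, the *anchor*, holds a model other than $b$.
- Under every null continuation, the probability that $E$ occurs and the anchor is refilled is at most $\rho$.

Phase 1 starts from one silent period, with $E$ empty. Say the anchor is *intact at $t$* if $E$ occurs and the anchor is not refilled in $(t_0,t]$.

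I will extend the script forever. The members of $A$ will speak together at times $t_1<t_2<\cdots$, and the gaps between these times will be null scripts. The model in an intact anchor is then always silent.

**Step 1: Rehearsal.** Fix a free ultrafilter on the positive integers. For a bounded function of increasing times, let $\operatorname{Lim}$ denote its iterated limit along the ultrafilter, with the latest time innermost. This operation is linear and monotone.

The *imitation* at given times is the hypothetical continuation in which $b$ speaks at exactly those times, no other model speaks, and outcomes follow the forecasts of $b$. For a script ending at time $r$, consider the imitation at $\tau_0<\cdots<\tau_K$. Let $Q(\tau_0,\ldots,\tau_K)$ be the probability that at $\tau_K$ the anchor is intact and the other slot holds a copy of $b$ drawn in $(r,\tau_0]$.

I claim that any finite extension of the starting script can be followed by a null script after which

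$$\operatorname{Lim}Q\le3/K. \tag{A-6}$$

A *record* $x$ is a finite list of the times, signs and outcomes of further speeches by $b$. Let $r(x)$ be its last time, or the end of the given script if $x$ is empty. Let $\psi(x)$ be $\operatorname{Lim}Q$, computed conditionally on $x$ with $r=r(x)$.

Every record $x$ has an extension by fewer than $K$ entries for which $\psi\le2/K$. Suppose not, and follow $x$ by the imitation at $\tau_1<\cdots<\tau_{2K}$, writing $\tau_0=r(x)$. For $1\le k\le K$, let $F_k$ be the event that at $\tau_{k+K}$ the anchor is intact and the other slot holds a copy of $b$ drawn in $(\tau_{k-1},\tau_k]$. These events are disjoint, since each specifies when the model in that slot at $\tau_K$ was drawn. For fixed $\tau_1,\ldots,\tau_{k-1}$, the iterated limit of $P(F_k)$ over the later times is an average of values of $\psi$ exceeding $2/K$. Thus $\operatorname{Lim}\sum_kP(F_k)\ge2$, which is impossible.

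To obtain (A-6), choose such an extension of the empty record and let $b$ speak at its times. The prescribed signs and outcomes occur with probability at least $4^{-K}$. If they do, stop. If not, try again from the record actually obtained. Allow a finite number of attempts, enough to make the probability that all fail at most $1/K$. Pad with silence to a common end time $r$. Since $(r,\tau_0]\subseteq(r(x),\tau_0]$, averaging over final records gives (A-6).

**Step 2: The script of a phase.** Choose integers $K_i$ and then numbers $\eta_i>0$ with

$$\sum_{i\ge1}\left(4/K_i+\eta_i+K_i(3/2)^{K_i}\eta_i\right)\le\rho. \tag{A-7}$$

Gap $i$, between $t_{i-1}$ and $t_i$, has four parts.

(a) *Wait.* All models are silent. Make the wait so long that, if silence lasted forever, the first refill after $t_{i-1}$ would occur at a finite time after the wait with probability at most $\eta_i$.

(b) *Exhaust.* Append a null script which brings the expected number of slots not refilled since $t_{i-1}$ within $\eta_i$ of its infimum over null scripts. Let it end at $s_i$. Under every null continuation from $s_i$,

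$$P\big(\text{some slot not refilled in }(t_{i-1},s_i]\text{ is refilled later}\big)\le\eta_i. \tag{A-8}$$

(c) *Rehearse.* Apply Step 1 with $K=K_i$. Call the end time $r_i$ and the resulting function $Q_i$.

(d) *Wait again.* All models are silent until $t_i$, which is chosen to meet two requirements. First, if silence lasted forever, the first refill after $r_i$ would occur at a finite time after $t_i$ with probability at most $\eta_i$. Second, for every $k$ with $k\le i\le k+K_k$, the iterated limit of $Q_k(t_k,\ldots,t_i,\cdot)$ over its remaining arguments is less than $4/K_k$.

By (A-6) and induction, each of these finitely many conditions holds for a set of $t_i$ in the ultrafilter. So the choice is possible, and it yields

$$Q_i(t_i,\ldots,t_{i+K_i})<4/K_i\quad\text{for all }i. \tag{A-9}$$

**Step 3: An anchored agent rarely keeps a member of $A$.** Say that the agent *carries* gap $i$ if some slot holds a member of $A$ at $t_{i-1}$ and is not refilled in $(t_{i-1},t_i]$. Let $C$ be the event that she carries all but finitely many gaps. Let $G$ be the event that the anchor is intact forever. I show that

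$$P(G\setminus C)\ge P(E)-5\rho. \tag{A-10}$$

An *episode* begins at $t_i$ if the anchor is intact at $t_i$ and the other slot then holds a member of $A$ drawn after $t_{i-1}$. It ends at the next refill of either slot. During an episode the agent sees no speech by $b$. Three kinds of episode are *irregular*.

*Early episodes.* These are episodes whose model was drawn at or before $r_i$. Let $Y_i$ be the event defined like an early episode beginning at $t_i$, with $z$ in place of a member of $A$. By exchange, the early episode has probability $\lambda P(Y_i)$. On $Y_i$ both slots have held permanently silent models since $r_i$. By blindness and (d), the probability of $Y_i$ together with a later refill is at most $\eta_i$. The events "$Y_i$ and no later refill" are disjoint. So early episodes have total probability at most $\lambda(1+\sum\eta_i)\le3\rho$.

*Long episodes.* These are episodes which begin at $t_i$, are not early, and are still in progress at $t_{i+K_i}$. Exchange the draw with a draw of $b$. Until the next refill, the view has the same law as under the imitation at $t_i,\ldots,t_{i+K_i}$. By (A-9), the probability is $\lambda Q_i(t_i,\ldots,t_{i+K_i})<4/K_i$.

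*Late episodes.* These are episodes which are in progress at some $t_{i-1}$, and end after the wait (a) of gap $i$ but no later than $t_i$. By blindness and (a), the probability is at most $\eta_i$ for each $i$.

Next I bound the probability that $E$ occurs and the anchor is refilled although no episode is irregular.

If no episode begins, then no slot holds a speaker at any $t_i$ before the anchor is refilled. By blindness we may replace the speeches of $A$ by silence. Every finite part of the continuation is then null, so this case has probability at most $\rho$.

Otherwise the last episode begins at some $t_i$ and ends during the wait following some $t_l$, where $i\le l<i+K_i$. For fixed $i$ and $l$, consider a comparison script which agrees with the actual one up to $r_i$. From then until $t_l$, the model $b$ speaks at $t_i,\ldots,t_l$ and there are no other speeches. After $t_l$ it is the actual script with the speeches of $A$ replaced by silence.

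Exchange the episode's draw with a draw of $b$. During the episode the two views have the same law, apart from the bias of at most $K_i$ outcomes. Each of these changes probabilities by a factor of at most $3/2$. The episode ends during a wait common to both scripts. At that point either the anchor is refilled in both runs, or the slots have the same contents in both. In the latter case no slot holds a speaker at any later $t_k$ before the anchor is refilled, so blindness applies again.

Every finite part of the comparison script after $s_i$ is null. By (A-8), the probability for this $i$ and $l$ is at most $\lambda(3/2)^{K_i}\eta_i$.

By (A-7), all the exceptional events together have probability at most $3\rho+\rho+\rho$. On $G\cap C$ some episode lasts forever, and it is either early or long. This proves (A-10).

**Step 4: Success requires $C$.** Let $S$ be the event that the agent errs only finitely often. For $i\ge2$, condition on the whole run through $t_{i-1}$ and on the view through the choice of slots to refill in period $t_i$. This determines whether gap $i$ is carried.

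If it is not carried, any member of $A$ held at $t_i$ was drawn after $t_{i-1}$ and can be exchanged with $z$. So with conditional probability at least $(1+\lambda)^{-2}\ge1/4$, neither slot holds a member of $A$. The agent therefore errs at $t_i$ with conditional probability at least $1/8$. By (F2), $S\subseteq C$ almost surely.

**Step 5: Passing to the next phase.** If $P(S)\le\delta$ under the infinite script of this phase, then some fixed sequence of signs has $P(S\mid\sigma)\le\delta$. With the signs fixed, each model's forecast is a function of the time and earlier outcomes, and we have the required problem.

Otherwise $P(C)>\delta$. Choose $i\ge2$ such that the event "$C$ occurs and gap $i$ is carried" has probability greater than $\delta$. Cut the script at $s_i$. Let $E'$ be the event that

- some slot not refilled in $(t_{i-1},s_i]$ holds a model other than $b$, and
- no slot holds a member of $A_{j+1}$ at $s_i$.

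The first condition holds on $G\setminus C$, and also on the disjoint event just chosen. All members of $A_j$ have behaved identically so far, so by exchange the second condition fails with probability at most $2\rho$. By (A-10),

$$P(E')\ge P(E)+\delta-7\rho=P(E)+\delta/2 .$$

Take as the new anchor the first slot satisfying the first condition. By (A-8), the cut script and $E'$ have the properties required to start phase $j+1$.

If none of the $n-1$ phases gave the required problem, the last event $E'$ would have probability at least $(n-1)\delta/2>1$. So one of them does. ∎
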